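# Distinct Elements at High Accuracy: Tight Bounds Beyond Two-Party Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the one-pass space complexity of counting distinct elements to high accuracy, including the constant in its second-order term. Let $m$ be the universe size, and measure space by the bits kept between updates. For fixed $0<\delta<1$ and $1/m\ll\epsilon\ll1/\sqrt m$, an $(\epsilon,\delta)$-approximation takes
$$m-(1+o(1))\left(\frac{\epsilon m}{z}\right)^2\log_2\frac1{\epsilon^2m}$$
bits, where $z$ is the $(1-\delta/2)$-quantile of the standard normal distribution. For deterministic algorithms and $1/m\ll\epsilon\ll1$, the answer is $m-(\frac12+o(1))\,\epsilon m\log_2(1/\epsilon)$. The lower bounds hold for arbitrary algorithms.

In both ranges, a two-party one-way protocol saves asymptotically twice as many bits over the $m$-bit bitmap. Consequently, at $\epsilon=c/\sqrt m$ with $c$ a small constant, the two-party method of Indyk and Woodruff falls short of the true complexity by $\Omega(m)$ bits.

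## 1 Introduction

Consider a stream of elements of $[m]$, and let $F_0$ be the number of different elements in it. An algorithm $(\epsilon,\delta)$-*approximates* $F_0$ if, on every stream, its output is within $\epsilon F_0$ of $F_0$ with probability at least $1-\delta$. It reads the stream once. We write $\delta=0$ for deterministic algorithms.

A bitmap computes $F_0$ exactly in $m$ bits, and deterministic approximation needs $\Omega(m)$ bits [1]. For randomized algorithms with constant $\delta$, Indyk and Woodruff [7] proved an $\Omega(1/\epsilon^2)$ lower bound for $1/\epsilon$ up to about $m^{1/9}$. Woodruff [18] extended the range to $\sqrt m$; see also [8, 4]. Kane, Nelson and Woodruff [10] gave an algorithm using $O(1/\epsilon^2+\log m)$ bits.

These results settle the complexity up to a constant factor. Sharp constants are known for restricted classes of sketches [14, 15, 9] and for two-party estimation of correlations [6]. Once $\epsilon$ falls to $1/\sqrt m$, however, a bound with an unspecified constant does not say whether the bitmap can be beaten, or by how much.

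The method of [7] cuts the stream in two. Alice runs the algorithm on a set $x$ and sends its state to Bob, who continues on a set $y$ and estimates $|x\cup y|$. An argument of this kind proves at most the one-way communication complexity of estimating $|x\cup y|$. Is that the true space complexity?

We show that it is not, by computing both quantities. Call them $\mathrm{Space}$ and $\mathrm{Comm}$; they are defined in Section 2.1. Let $\zeta$ be standard normal, define $z$ by $\Pr[|\zeta|>z]=\delta$, and put
$$D_*=\begin{cases}2(\epsilon m/z)^2&\text{if }0<\delta<1,\\ \epsilon m&\text{if }\delta=0.\end{cases}$$

**Theorem 1** *Fix $0\le\delta<1$. If $\epsilon=\epsilon(m)$ satisfies $D_*\to\infty$ and $D_*/m\to0$, then*
$$\mathrm{Space}=m-\left(\tfrac12+o(1)\right)D_*\log_2\frac m{D_*},\qquad \mathrm{Comm}=m-(1+o(1))\,D_*\log_2\frac m{D_*}.$$

**Corollary 2** *Fix $0<\delta<1$ and let $\epsilon=c/\sqrt m$, where $c>0$ is a sufficiently small constant. Then $\mathrm{Space}\ge\mathrm{Comm}+\Omega(m)$. The same holds for $\delta=0$ and every sufficiently small constant $\epsilon>0$.*

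The closest earlier result is due to Brody and Chakrabarti [2]. They showed that the deterministic one-way complexity of Gap-Hamming with gap $\Theta(\sqrt m)$ is $m-\Theta(\sqrt m\log m)$. Our formula for $\mathrm{Comm}$ at $\delta=0$ is a variant of their result, included for comparison.

Chakrabarti and Kale [3] used many players to prove deterministic lower bounds for stream statistics. Lovett and Porat [11] showed that approximate membership costs more when the set arrives online, and the gap we find is of a similar nature. To our knowledge, neither formula for $\mathrm{Space}$, nor the randomized formula for $\mathrm{Comm}$, was known.

### 1.1 Overview of techniques and technical results

We first show that estimating $F_0$ amounts to remembering a set of about $m/2$ elements with about $D=D_*$ errors. Alice can do this by moving her set to a nearby codeword. Each error then saves $\log_2(m/D)$ bits.

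A streaming algorithm has a harder task. Sets of size $m/2\pm\sqrt{mD}$ are too numerous to store exactly, so the saving must survive about $\sqrt{mD}$ insertions. The algorithm cannot keep moving to new codewords, because the errors accumulate.

We make this precise in two steps. A martingale argument finds a stretch of the stream in which almost no new errors are committed. A Fourier inequality then shows that an error committed *before* random insertions of density $w$ saves only about $\log_2(1/w)$ bits *after* them. Here $w\approx\sqrt{D/m}$, which produces the factor $\frac12$.

The matching algorithm makes all its errors at one moment. It adds $D$ elements that move its set into a small family closed under insertion.

## 2 Preliminaries

### 2.1 Streams and protocols

**Definition 3** *An algorithm uses space $S$ if it has at most $2^S$ states. Its transition and output functions are arbitrary. $\mathrm{Space}$ is the least space of a one-pass $(\epsilon,\delta)$-approximation of $F_0$. $\mathrm{Comm}$ is the least worst-case length of a message from Alice, holding $x\subseteq[m]$, that lets Bob, holding $y\subseteq[m]$, $(\epsilon,\delta)$-approximate $|x\cup y|$. The parties share random bits when $\delta>0$.*

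Our lower bounds hold even if the algorithm has free access to a random string and to its position in the stream. Our algorithms need neither: their only random choice is the initial state. Thus Theorem 1 holds under either convention. We make no claim about the time or workspace needed to evaluate a transition.

### 2.2 Notation and probabilistic tools

Logarithms are base 2. We write $x\oplus y$ for symmetric difference, and distance always means $|x\oplus y|$. A ball of radius $d\le m$ contains at most $(em/d)^d$ sets. A *$p$-random* set contains each element independently with probability $p$, and its law is $\mu_p$.

Throughout, $D$ is an integer with $D\to\infty$ and $D/m\to0$, and
$$L=\log(m/D).$$
Then $L\to\infty$ and $\log m=o(DL)$.

Besides the Hoeffding and Azuma inequalities, we use the Berry–Esseen theorem in the following form.

**Theorem 4** *Let $Y$ be a sum of independent variables, each within 1 of its mean, with total variance $v>0$. Then, uniformly in $s$,*
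$$\Pr[Y-\mathbf EY\le s\sqrt v]=\Pr[\zeta\le s]+O(v^{-1/2}).$$

This applies to hypergeometric variables, each of which is distributed as a sum of independent Bernoulli variables [17].

## 3 The Lower Bound

We pass through the following task.

**Definition 5** *A random variable $M$ **$D$-recovers** a random set $X$ if each value of $M$ can be assigned a list of at most $2^{CD}$ sets so that, with probability at least $c$, some set in the list of $M$ is within distance $D$ of $X$. Here $c,C>0$ are constants independent of $m$.*

### 3.1 From estimation to recovery

Call $x_0,\dots,x_\ell$ a *chain of length $\ell$* if, with $u_j=x_j\oplus x_0$,
$$|u_j\setminus(u_1\cup\dots\cup u_{j-1})|>D\qquad(1\le j\le\ell).$$

**Claim 6** *A family of diameter at most $CD$ with no chain of length $\ell$ is covered by $2^{\ell CD}$ balls of radius $D$.*

**Proof** Take a chain that cannot be extended, and let $U$ be the union of its sets $u_j$. Then $|U|\le\ell CD$. Every member of the family differs from $x_0$ in at most $D$ places outside $U$. Use as centers all sets that agree with $x_0$ outside $U$. ■

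The next claim describes the sets for which a single, possibly nonlinear, estimator can succeed.

**Claim 7** *Fix $a>0$ and $\beta>\Pr[|\zeta|\le a]$. Let $r=a\sqrt{2D/9}$ and let $B$ be $\frac13$-random. For any real function $g$ on sets, let $E_x$ be the event $\big|g(B)-|x\cup B|\big|\le r$. Then*
$$G(g)=\{x:\Pr[E_x]\ge\beta\}$$
*is covered by $2^{O(D)}$ balls of radius $D$. The implied constant depends only on $a$ and $\beta$.*

**Proof** The difference $|x\cup B|-|x'\cup B|$ is a sum of independent terms $\pm\mathbf 1[i\notin B]$, one for each $i\in x\oplus x'$. By Theorem 4, a sum of $n$ such terms lies in a given interval of length $2h$ with probability at most
$$\Pr\left[|\zeta|\le h/\sqrt{2n/9}\right]+O(n^{-1/2}).\tag{1}$$

We first split $G(g)$ into parts of small diameter. Let $k=\lceil2/\beta\rceil$. By (1) with $h=2r$, there is a constant $C$ such that $|x\oplus x'|>CD$ implies $\Pr[E_x\cap E_{x'}]\le1/k^2$. If $k$ members of $G(g)$ were pairwise this far apart, the union of their events would have probability at least $k\beta-\frac12>1$. So $G(g)$ splits into fewer than $k$ parts, each of diameter at most $2CD$.

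By Claim 6, it remains to bound the length of a chain $x_0,\dots,x_\ell$ in $G(g)$. Choose a constant $\eta>0$ with
$$\Pr[|\zeta|\le(1+\eta)a]\le\beta-4\eta.$$
Let $\Gamma$ be a set of $O(1/\eta)$ numbers such that every point of $[-r,r]$ is within $\eta r$ of one of them. Put $Y_j=|x_j\cup B|-|x_0\cup B|$, which depends only on $B\cap u_j$.

Fix $i\ge1$ and $\gamma\in\Gamma$. For $j>i$, condition on the restriction of $B$ to $u_1\cup\dots\cup u_{j-1}$. This determines $Y_1,\dots,Y_{j-1}$ and leaves more than $D$ terms of $Y_j$ undetermined. By (1), for large $D$ the event
$$|Y_j-Y_i-\gamma|\le(1+\eta)r\tag{2}$$
has conditional probability at most $\beta-3\eta$. By Azuma's inequality, the probability that (2) holds for more than $(\beta-2\eta)\ell$ indices $j>i$ is at most $e^{-\eta^2\ell/2}$.

Now let $i\ge1$ be the first index for which $E_{x_i}$ occurs, if there is one. Choose $\gamma\in\Gamma$ within $\eta r$ of $g(B)-|x_i\cup B|$. Every later $j$ for which $E_{x_j}$ occurs satisfies (2). A union bound over $i$ and $\gamma$ gives
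$$\beta\ell\le\sum_{j=1}^\ell\Pr[E_{x_j}]\le1+(\beta-2\eta)\ell+\ell^2|\Gamma|e^{-\eta^2\ell/2}.$$
This fails once $\ell$ is a large enough constant. ■

**Theorem 8** *Assume the hypotheses of Theorem 1. Fix $\eta>0$ and let $D=\lceil(1+\eta)D_*\rceil$. Let $X$ be a random set with $|X|/m\to\frac12$ in probability, and let $M$ be a random variable that determines a function $g_M$. Then $M$ $D$-recovers $X$ in each of the following cases.*

*(a) $\delta>0$, and with probability at least $1-\delta$ the value $g_M(B)$ is within a factor $1\pm\epsilon$ of $|X\cup B|$. Here $B$ is $\frac13$-random and independent of $(X,M)$.*

*(b) $\delta=0$, and $g_M(y)$ is always within a factor $1\pm\epsilon$ of $|X\cup y|$, for every $y$.*

**Proof** For (a), choose constants $a$ and $\beta$ with
$$z/\sqrt{1+\eta}<a<z,\qquad\Pr[|\zeta|\le a]<\beta<1-\delta.$$
Then
$$r=a\sqrt{2D/9}\ge\frac{a\sqrt{1+\eta}}z\cdot\frac23\epsilon m,$$
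and the first factor on the right exceeds 1. Since $|X\cup B|/m\to\frac23$ in probability, the estimate has error at most $r$ with probability at least $1-\delta-o(1)$. Hence
$$\Pr[X\in G(g_M)]\ge1-\delta-\beta-o(1)=\Omega(1),$$
and Claim 7 supplies the lists.

For (b), fix a value of $M$. Let $G$ consist of the values of $X$ that can occur with it and have size at most $(1+\eta/2)m/2$. The size condition holds with probability $1-o(1)$. For $x,x'\in G$,
$$(1-\epsilon)|x\cup x'|\le g_M(x')\le(1+\epsilon)|x'|.$$
So $|x\setminus x'|\le(1+\eta/2)\epsilon m/(1-\epsilon)$. As $\epsilon\to0$, the diameter of $G$ is at most $2(1-\eta')D$ for a constant $\eta'>0$.

Along any chain in $G$,
$$|u_j|-|u_{j-1}|=2|u_j\setminus u_{j-1}|-|x_j\oplus x_{j-1}|>2\eta'D.$$
Since $|u_j|\le2D$, chains have length less than $1/\eta'$, and Claim 6 supplies the lists. ■

### 3.2 Errors followed by random insertions

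Suppose we may alter $D$ coordinates of a random set, after which random elements are inserted. The following inequality limits our chance of landing in a prescribed family. Its proof uses the standard $p$-biased Fourier basis [13].

**Theorem 9** *Let $0<p,w<1$, and put $p'=1-(1-p)(1-w)$ and $\lambda=wp(1-p)$. For a family $\mathcal F$ of subsets of $[m]$, let*
$$f(x)=\Pr_{A\sim\mu_w}[x\cup A\in\mathcal F].$$
*Then*
$$\mathop{\mathbf E}_{X\sim\mu_p}\ \max_{|Q|\le D}f(X\oplus Q)^2\le(1+1/\lambda)^D\,\mu_{p'}(\mathcal F).$$

**Proof** The functions
$$\chi_J(x)=\prod_{i\in J}\frac{x_i-p}{\sqrt{p(1-p)}}$$
form an orthonormal basis under $\mu_p$. Let $\chi'_J$ be the corresponding basis for $\mu_{p'}$. Write $\mathbf 1_{\mathcal F}=\sum_Ja_J\chi'_J$, so that $\sum_Ja_J^2=\mu_{p'}(\mathcal F)$.

Since $\mathbf E_A(x\cup A)_i-p'=(1-w)(x_i-p)$, we have
$$f=\sum_J\rho^{|J|}a_J\chi_J,\qquad\rho^2=(1-w)\frac p{p'}\le1-w.$$

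Let $\partial_if(x)=f(x\oplus\{i\})-f(x)$, and let $\partial_P=\prod_{i\in P}\partial_i$. Then $\partial_P\chi_J=0$ unless $P\subseteq J$. In that case it equals $\pm(p(1-p))^{-|P|/2}\chi_{J\setminus P}$, with a sign that depends on $x$ and $P$ but not on $J$. Therefore
$$\sum_P\lambda^{|P|}\,\mathbf E(\partial_Pf(X))^2=\sum_J(1+w)^{|J|}\rho^{2|J|}a_J^2\le\mu_{p'}(\mathcal F).\tag{3}$$

Flipping coordinate $i$ is the operator $1+\partial_i$, so $f(x\oplus Q)=\sum_{P\subseteq Q}\partial_Pf(x)$. By Cauchy–Schwarz,
$$f(x\oplus Q)^2\le(1+1/\lambda)^{|Q|}\sum_{P\subseteq[m]}\lambda^{|P|}(\partial_Pf(x))^2.$$
Maximize over $Q$, take expectations, and apply (3). ■

### 3.3 Complexity of recovery

Set
$$K=\lceil\sqrt L\rceil,\qquad w=\frac1K\sqrt{D/m}.$$
Let $A_0$ be $\frac12$-random and let $A_1,\dots,A_K$ be $w$-random, all independent. The union $X_j=A_0\cup\dots\cup A_j$ is $p_j$-random, where
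$$0\le2p_j-1\le Kw=\sqrt{D/m}.$$

**Theorem 10** *Let $M_0$ be a function of $A_0$, and let $M_j$ be a function of $(M_{j-1},A_j)$ for $1\le j\le K$. Suppose each $M_j$ takes at most $2^S$ values. If $M_K$ $D$-recovers $X_K$, then*
$$S\ge m-\tfrac12DL-O(D\sqrt L).$$

**Proof** Let $c$ be the constant in Definition 5. When recovery succeeds, let $y$ be the first listed set within distance $D$ of $X_K$, and let $N=y\oplus X_K$. When it fails, let $N=\emptyset$.

*Step 1: a block in which few errors are committed.* Define
$$q_j(i)=\Pr[i\in N\mid A_0,\dots,A_j].$$
The vectors $q_j$ form a martingale, with $\sum_iq_j(i)\le D$ and $\|q_K\|_2^2=|N|\le D$. Martingale increments are orthogonal, so we can fix $1\le j\le K$ with
$$\mathbf E\|q_j-q_{j-1}\|_2^2\le D/K.$$

Let $H=\{i:q_{j-1}(i)>1/\sqrt L\}$. This set is determined by $A_0,\dots,A_{j-1}$, and $|H|\le D\sqrt L$. Also
$$\mathbf E\sum_{i\notin H}q_j(i)^2\le2\,\mathbf E\|q_j-q_{j-1}\|_2^2+2\,\mathbf E\sum_{i\notin H}q_{j-1}(i)^2\le\frac{4D}{\sqrt L}.\tag{4}$$

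*Step 2: two continuations.* Keep $A_0,\dots,A_j$ and draw two independent copies of $(A_{j+1},\dots,A_K)$. For $b=1,2$, let $U^b$ be the union of the blocks in copy $b$, and let $y^b,N^b$ be the resulting values of $y,N$. By Jensen's inequality, both recoveries succeed with probability at least $c^2$. Define
$$Q=(N^1\cap N^2\cap H)\setminus A_j,$$
$$R=\big((N^1\cap N^2)\setminus H\big)\cup(N^1\cap U^2)\cup(N^2\cap U^1)\cup(H\cap A_j).$$

The expected size of the first part of $R$ is the left side of (4). Each other part is an intersection of two independent sets and has expected size at most $D\sqrt{D/m}$. Thus
$$\mathbf E|R|=O(D/\sqrt L),\qquad\mathbf E|U^1\cap U^2|\le m(Kw)^2=D.$$

Call an outcome *good* if both recoveries succeed, $|R|\le C'D/\sqrt L$, and $|U^1\cap U^2|\le C'D$. By Markov's inequality, a large enough constant $C'$ makes the probability of a good outcome at least $c^2/2$.

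Fix the two continuations so that this bound holds over the choice of $A_0,\dots,A_j$ alone. The distribution of these blocks is unchanged, and $H$ remains the same function of $A_0,\dots,A_{j-1}$.

*Step 3: a short description.* Since $Q$ is disjoint from $A_j$,
$$Z:=X_j\oplus Q=(X_{j-1}\oplus Q)\cup A_j.\tag{5}$$
Let $\mathcal F$ be the family of values that $Z$ takes on good outcomes. We claim that
$$\log|\mathcal F|\le S+O(D\sqrt L).\tag{6}$$

With the continuations fixed, $M_j$ determines both final lists. A further $O(D)$ bits determine $y^1$ and $y^2$. These in turn determine the set $\hat y$ that agrees with $y^1$ outside $U^1$ and with $y^2$ inside $U^1$. They also determine
$$V=(U^1\cap U^2)\cup\big((y^1\oplus y^2)\setminus(U^1\cup U^2)\big).$$
Outside $U^b$, the set $y^b$ agrees with $X_j\oplus N^b$. Hence $|V|\le(C'+2)D$.

We check that $\hat y$ and $Z$ agree at every $i\notin V\cup R$. Such an $i$ lies in at most one of $U^1,U^2$.

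- If $i\in U^1\setminus U^2$, then $i\notin N^2$, and so $i\notin Q$. Both $\hat y$ and $Z$ agree with $X_j$ at $i$. The case $i\in U^2\setminus U^1$ is symmetric.
- If $i\notin U^1\cup U^2$, then $i$ lies in both of $N^1,N^2$ or in neither. If it lies in both, then $i\notin R$ forces $i\in Q$, so both $\hat y$ and $Z$ differ from $X_j$ at $i$. If it lies in neither, both agree with $X_j$ at $i$.

So $Z$ is determined by its bits on $V$ and one further set of size at most $C'D/\sqrt L$. That set takes $O(D\sqrt L)$ bits to describe, which proves (6).

*Step 4: the family is large.* Let $f$ be as in Theorem 9, with $p=p_{j-1}$ and $p'=p_j$. The block $A_j$ is independent of $(X_{j-1},H)$. By (5) and a union bound over the subsets of $H$ of size at most $D$,
$$\frac{c^2}2\le2^{D\sqrt L}\ \mathbf E\max_{|Q'|\le D}f(X_{j-1}\oplus Q')\le2^{D\sqrt L}\sqrt{(1+1/\lambda)^D\mu_{p_j}(\mathcal F)}.$$
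Here $\log(1+1/\lambda)=L/2+O(\log L)$. Therefore
$$\log\mu_{p_j}(\mathcal F)\ge-\tfrac12DL-O(D\sqrt L).\tag{7}$$

It remains to pass to the uniform measure. The density of $\mu_{p_j}$ with respect to $\mu_{1/2}$ is $\prod_i(1+\theta\sigma_i)$, where $\theta=2p_j-1$ and the $\sigma_i$ are uniform signs. For $s>1$ we have $\mathbf E(1+\theta\sigma_i)^s\le\cosh(s\theta)$, so the $L_s$ norm of this density is at most $e^{s\theta^2m/2}\le e^{sD/2}$. Hölder's inequality with $s=\sqrt L$ gives
$$\mu_{p_j}(\mathcal F)\le e^{D\sqrt L/2}\left(|\mathcal F|/2^m\right)^{1-1/\sqrt L}.$$
Together with (7), this yields $\log|\mathcal F|\ge m-\frac12DL-O(D\sqrt L)$. Comparing with (6) finishes the proof. ■

### 3.4 Reduction to Distinct Elements

We now prove the lower bounds in Theorem 1. Fix $\eta>0$ and let $D=\lceil(1+\eta)D_*\rceil$.

Give a streaming algorithm the blocks $A_0,\dots,A_K$ followed by an independent $\frac13$-random set $B$, each in increasing order. If $\delta>0$, fix the algorithm's random string so that it succeeds with probability at least $1-\delta$ on this distribution.

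Let $M_j$ consist of the state and the stream position after block $j$. The position adds $O(\log m)$ bits. Let $g_{M_K}(y)$ be the output when the algorithm continues from $M_K$ on the set $y$. By Theorem 8, $M_K$ $D$-recovers $X_K$. Theorem 10 then gives
$$\mathrm{Space}\ge m-\tfrac12DL-O(D\sqrt L+\log m).$$

For a protocol, give Alice a uniform set $X$ and fix the random bits in the same way. By Theorem 8, her message $D$-recovers $X$. Counting the sets near the listed ones gives
$$2^{\mathrm{Comm}+O(D)}(em/D)^D=\Omega(2^m),$$
so $\mathrm{Comm}\ge m-DL-O(D)$.

Finally, $DL=(1+\eta+o(1))D_*\log(m/D_*)$, and $\eta$ is arbitrary. Both lower bounds follow.

## 4 Matching Algorithms

Fix $0<\eta<1$. In this section
$$D=\lfloor(1-\eta)D_*\rfloor,\qquad W=\sqrt{mDL}=o(m).$$
By Hoeffding's inequality, at most $2^{m+1}e^{-2DL}$ sets have size at least $W$ away from $m/2$. We can afford to represent those sets exactly.

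We will twice use the usual covering argument. If a random object serves each of at most $2^m$ targets with probability at least $P$, then some $\lceil m/P\rceil$ objects serve them all.

### 4.1 Estimating from a padded set

To *pad* $x$ is to add a set $N$ of exactly $D$ elements from outside $x$.

**Claim 11** *Let $x,y$ be fixed sets with $n=|x|=(\frac12+o(1))m$. For large $m$, the numbers $n$ and $t=|x\cup N\cup y|$ determine an estimate of $|x\cup y|$ with the following guarantee.*

*(a) If $\delta=0$, it is within a factor $1\pm\epsilon$ for every padding $N$.*

*(b) If $\delta>0$ and $N$ is a uniformly random padding, it is within a factor $1\pm\epsilon$ with probability at least $1-\delta+\Omega(1)$.*

**Proof** For (a), output $t-D/2$. The error is at most $D/2\le\epsilon n$.

For (b), put $n'=m-n$ and $\tau=|y\setminus x|/n'$. The variable $J=|N\cap y|$ is hypergeometric, with mean $\tau D$ and variance $v\le D\tau(1-\tau)$. Output
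$$n+\frac{n'}{n'-D}(t-n-D)=|x\cup y|-\frac{n'}{n'-D}(J-\tau D).$$
This succeeds when $|J-\tau D|\le h$, where, uniformly in $\tau$,
$$h=\frac{n'-D}{n'}\,\epsilon|x\cup y|=(1+o(1))\frac{(1+\tau)\epsilon m}2.$$
Since $(1+\tau)^2-8\tau(1-\tau)=(1-3\tau)^2\ge0$,
$$h^2\ge(1-o(1))\,z^2D_*\tau(1-\tau)\ge(1-o(1))\frac{z^2v}{1-\eta}.$$

If $v\ge\sqrt D$, Theorem 4 bounds the failure probability by $\Pr[|\zeta|>z/\sqrt{1-\eta}]+o(1)=\delta-\Omega(1)$. If $v<\sqrt D$, Chebyshev's inequality bounds it by $o(1)$, because $h^2=\Omega(D)$. ■

The worst case is $\tau=\frac13$, which explains the choice of $B$ in Section 3.

Any rule that pads a set as a function of that set can be made uniform. Relabel the universe by a random permutation $\pi$ before applying the rule. Given $\pi(x)$, the restriction of $\pi$ to the complement of $x$ is a uniform bijection. Hence the padding, in the original labels, is uniform. We use this relabeling whenever $\delta>0$.

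### 4.2 The two-party protocol

Alice uses an asymmetric covering code, in the sense of [5]. Suppose $|n-m/2|<W$. A random set of size $n+D$ contains a given set of size $n$ with probability
$$\binom{m-n}D\Big/\binom m{n+D}\ge\left(\frac m{3D}\right)^D2^{-m}.$$
So $2^{m-DL+O(D+\log m)}$ sets of size $n+D$ suffice to contain every set of size $n$.

Alice sends $n=|x|$. If $|n-m/2|<W$, she also names one of these sets that contains $x$, and Bob applies Claim 11. Otherwise she names $x$ itself. Thus
$$\mathrm{Comm}\le m-DL+O(D+\log m).$$

### 4.3 The streaming algorithm

The family we use is defined by a random monotone DNF, in the spirit of Talagrand [16]. Let
$$n=\lfloor m/2-W\rfloor,\qquad k=\lceil\sqrt{mD}\rceil.$$

**Claim 12** *There is a family $\mathcal T$ of at most $2^{k-DL/2+O(D\sqrt L+\log m)}$ sets of size $k$ such that every set $x$ of size $n$ has $|T\setminus x|=D$ for some $T\in\mathcal T$.*

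**Proof** Draw the $k$ elements of $T$ without replacement. Both $x$ and its complement have at least $n$ elements, so
$$\Pr[|T\setminus x|=D]\ge\binom kD\left(\frac{n-k}m\right)^k\ge\left(\frac kD\right)^D2^{-k-O(kW/m)}.$$
Now $(k/D)^D\ge2^{DL/2}$ and $kW/m=O(D\sqrt L)$. Apply the covering argument. ■

The state of the algorithm is a subset of $[m]$, initially empty.

1. Each arriving element is added to the state.
2. When the state first has size $n$, the algorithm also adds the first $T\in\mathcal T$ that has exactly $D$ elements outside it.
3. At the end, a state of size less than $n$ gives $F_0$ exactly. For any other state, the algorithm outputs the estimate of Claim 11.

Correctness follows from Claim 11, with $x$ the first $n$ distinct elements of the stream. Every state either has size less than $n$ or contains a member of $\mathcal T$. So the number of states is at most
$$2^{m+1}e^{-2DL}+|\mathcal T|\,2^{m-k}\le2^{m-DL/2+O(D\sqrt L+\log m)}.$$

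For $\delta>0$ we must also pay for $\pi$, and we do so by Newman's argument [12]. Repeated elements never change the state, so there are only $O(m!)$ essentially different streams. Each has failure probability at most $\delta-\Omega(1)$. By Hoeffding's inequality and a union bound, some list of $O(m\log m)$ permutations gives failure probability below $\delta$ on all of them. The algorithm stores a random index into this list, using $O(\log m)$ bits. Hence
$$\mathrm{Space}\le m-\tfrac12DL+O(D\sqrt L+\log m).$$

Since $\eta$ is arbitrary, this completes the proof of Theorem 1.

**Proof of Corollary 2** Theorem 1 holds along every admissible sequence. So there is a $\kappa=\kappa(\delta)>0$ such that both of its $o(1)$ terms are at most $\frac18$ in absolute value whenever $1/\kappa\le D_*\le\kappa m$. In that range
$$\mathrm{Space}-\mathrm{Comm}\ge\tfrac14D_*\log(m/D_*).$$
In both cases of the corollary, $D_*/m$ is a small positive constant. ■

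## 5 Conclusions

We have determined asymptotically how many bits approximation saves over the bitmap. The result covers $1/m\ll\epsilon\ll1/\sqrt m$ with fixed failure probability, and $1/m\ll\epsilon\ll1$ for deterministic algorithms. A single handover from Alice to Bob overstates the saving by a factor of two. Cutting the stream into $O(\sqrt{\log(m/D_*)})$ pieces gives the right answer.

Three questions remain. We have not determined the leading constant for randomized algorithms when $\epsilon\gg1/\sqrt m$. We have not treated failure probabilities that tend to zero, which should interpolate between our two values of $D_*$. Finally, we do not know whether three players already suffice to obtain the factor $\frac12$.
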